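\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\intD}{\operatorname{int}(\mathcal{D})}

\begin{document}

\title[Price agreement in projected gradient bargaining]{A short proof of price agreement for projected gradient bargaining with small steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pinheiro, Pinto, Xanthopoulos and Yannacopoulos introduced two implicit projected gradient schemes in which the seller and the buyer of a claim revise their beliefs about finitely many states of the world. Under their Lipschitz hypotheses and for small step size, we give a short proof that the beliefs converge, and that the limiting prices agree if the seller initially asks more than the buyer bids. One inequality covers both schemes: each step lowers the price spread by at least a fixed multiple of the length of the step. The original theorems also place the limit in the interior of the space of beliefs. We show that this clause is false in general, and that it holds for interior initial beliefs when the penalty parameter is small enough.
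\end{abstract}

\maketitle

\section{Introduction}

Projected dynamical systems describe adjustment under constraints. Pinheiro, Pinto, Xanthopoulos and Yannacopoulos \cite{PPXY} used them to model bargaining over a contingent claim, developing a scenario proposed in \cite{BPPXY}. A seller and a buyer compute reservation prices from their subjective probabilities, and revise these probabilities by small projected gradient steps. The main result of \cite{PPXY}, stated as Theorems 4.9 and 4.12 for two choices of penalty, is that the beliefs converge to a fixed point at which the prices agree.\footnote{All references to \cite{PPXY} are to the arXiv version.}

The argument in \cite{PPXY} passes through a stability theorem for general projected systems, based on Brouwer's theorem and on a comparison of consecutive step lengths. That theorem does not hold as stated (see Appendix~\ref{app}), so some feature of the bargaining model has to be used. Variational versions of the model were studied later in \cite{APXY1,APXY2}, but we know of no other proof of convergence for these schemes.

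The feature we use is that the gradient of a reservation price ranks the states exactly as the payoff does, whatever the belief. A projected gradient step therefore moves probability in only one direction along this ranking. No cancellation can occur, so the price changes by at least a fixed multiple of the distance travelled. It follows that, for small steps, the initial spread bounds the length of the whole orbit. The proof needs only calculus and the contraction principle. It uses no convexity of the prices and none of the lemmas of \cite{PPXY}.

We obtain every assertion of the two theorems, under their hypotheses, except that the limit is an interior point. That assertion is false, and we prove agreement of the limiting prices without it.

The ingredients have precedents. Bounding the length of an orbit by the decrease of a function is the method of {\L}ojasiewicz, applied to discrete descent for analytic costs by Absil, Mahony and Andrews \cite{AMA}. The optimality condition for projection onto a simplex is standard \cite{WC}. Liu et al.\ \cite{LLLWZ} combine it with a positive gap between values to study projected policy gradients, and they use the fact that a long step lands on the optimal face, as we do in Proposition~\ref{interior}. Comparing expectations through a single change of sign is classical \cite{KN}. The formula for the price gradient is from \cite{PPXY}, and is derived again below.

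Section~\ref{setting} sets out the model, and section~\ref{prelim} contains two lemmas. The convergence theorem is proved in section~\ref{conv}. Section~\ref{position}, which that proof does not need, deals with the interior clause.

\section{Problem formulation}\label{setting}

Let $\Delta$ be the unit simplex in $\R^K$ and let $\D=\Delta\times\Delta$. A point $x=(x_A,x_B)\in\D$ records the beliefs of the seller $A$ and the buyer $B$. Coordinates are written as superscripts, and $\intD$ is the set of points whose coordinates are all positive. The claim pays $F_k$ in state $k$. As in \cite{PPXY} it is not constant, so that $\underline F=\min_k F_k$ is smaller than $\overline F=\max_k F_k$.

Agent $\beta\in\{A,B\}$ has utility $U_\beta$, wealth $w_\beta\in\R$ and level of risk $r_\beta\ge0$. With $\ell_A=1$ and $\ell_B=-1$, the reservation price $P_\beta(Q)$ at the belief $Q\in\Delta$ is defined by
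\begin{equation}\label{price}
\sum_k Q^k\,U_\beta\bigl(w_\beta+\ell_\beta(P_\beta(Q)-F_k)\bigr)=U_\beta(w_\beta)-r_\beta .
\end{equation}
The \emph{spread} is
\[
g(x)=P_A(x_A)-P_B(x_B).
\]
A change of belief has a cost $\psi_\beta:\Delta\times\Delta\to[0,\infty)$, and disagreement has a penalty $\Phi:\R\to\R$. We assume throughout the following conditions, which are implied by those of \cite{PPXY}.
\begin{itemize}
\item[(H1)] $U_\beta:\R\to\R$ is strictly increasing and concave, with locally Lipschitz derivative.
\item[(H2)] $\psi_\beta(Q,Q)=0$, and the gradient $\nabla_1\psi_\beta$ in the first variable is Lipschitz on $\Delta\times\Delta$.
\item[(H3)] $\Phi$ is strictly convex with its minimum at $0$, and has locally Lipschitz derivative.
\end{itemize}

Fix a bargaining power $\lambda\in[0,1]$ and a penalty parameter $\epsilon>0$. For $x,y\in\D$ put
\begin{align*}
\Psi(y,x)&=\lambda\psi_A(y_A,x_A)+(1-\lambda)\psi_B(y_B,x_B),\\
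m(x)&=\lambda P_A(x_A)+(1-\lambda)P_B(x_B).
\end{align*}
The two functionals of \cite{PPXY} are
\begin{align*}
L_P(y,x)&=\Psi(y,x)+\tfrac1\epsilon\Phi(-g(y)),\\
L_P^\lambda(y,x)&=\Psi(y,x)+\tfrac1\epsilon\Phi\bigl(P_B(y_B)-m(x)\bigr)+\tfrac1\epsilon\Phi\bigl(m(x)-P_A(y_A)\bigr).
\end{align*}
Let $G=(G_A,G_B)$ be the gradient in $y$ of either one. The scheme with step size $\alpha\in(0,1)$ takes $x=x(t)$ to the solution $y=x(t+1)\in\D$ of
\begin{equation}\label{scheme}
y=(1-\alpha)x+\alpha\,\Pi_\D[x-G(y,x)].
\end{equation}
Here $\Pi_\D=\Pi_\Delta\times\Pi_\Delta$ is the Euclidean nearest point map, which is $1$-Lipschitz.\footnote{This is the definition given in \cite{PPXY}. The explicit formula (4.4) there is the projection onto the affine hull of $\D$. It agrees with $\Pi_\D$ only when its value lies in $\D$.} We call $x$ a \emph{fixed point} if $y=x$ solves \eqref{scheme}.

Gradients on $\Delta$ are taken along its affine hull, so their components $\partial_k$ sum to zero. Any other convention adds a multiple of $(1,\dots,1)$, which does not affect $\Pi_\Delta$.

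Theorems 4.9 and 4.12 of \cite{PPXY} concern $L_P$ and $L_P^\lambda$ respectively. For $g(x(0))>0$, every $\epsilon>0$ and all small $\alpha$, they assert that the orbit converges to a fixed point, and that this point lies in $\intD$. They also assert that, at every fixed point $x\in\intD$, the spread vanishes and $(x,x)$ minimizes the functionals.

\section{Preliminary results on reservation prices and the projection}\label{prelim}

\subsection{Reservation prices}

We begin with the regularity of the prices and the ordering of their partial derivatives.

\begin{lemma}\label{prices}
Each $P_\beta$ is well defined and has a Lipschitz gradient on $\Delta$. Moreover:
\begin{itemize}
\item[(i)] $P_A(Q)\le\max\{F_k:Q^k>0\}$ and $P_B(Q)\ge\min\{F_k:Q^k>0\}$, with strict inequalities if all $Q^k$ are positive;
\item[(ii)] for each $Q$, the component $\partial_kP_\beta(Q)$ is a strictly increasing function of $F_k$.
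\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $\beta$. By (H1), $U'>0$ and $U(-\infty)=-\infty$, so $U(w)-r=U(w-\rho)$ for some $\rho\ge0$. Equation \eqref{price} becomes
\[
\sum_kQ^k\bigl[U(w+\ell(P-F_k))-U(w-\rho)\bigr]=0 .
\]
The brackets are strictly monotone in $P$, all in the same direction, and the $k$-th vanishes at $P=F_k-\ell\rho$. This gives a unique solution, and it gives (i). By the implicit function theorem $P$ is $C^1$, hence Lipschitz on $\Delta$, and
\[
\partial_kP(Q)=\frac{-\ell\,U\bigl(w+\ell(P(Q)-F_k)\bigr)}{\sum_jQ^j\,U'\bigl(w+\ell(P(Q)-F_j)\bigr)}-c(Q),
\]
where $c(Q)$ is the average of the $K$ fractions. Numerator and denominator are Lipschitz in $Q$, and the denominator has a positive minimum. Thus $\nabla P$ is Lipschitz. For either sign of $\ell$ the numerator increases strictly with $F_k$, which is (ii).
\end{proof}

By (ii) and the compactness of $\Delta$, there is $\delta>0$ such that
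\begin{equation}\label{gap}
F_k>F_j\quad\Longrightarrow\quad\partial_kP_\beta(Q)-\partial_jP_\beta(Q)\ge\delta
\qquad(Q\in\Delta,\ \beta=A,B).
\end{equation}
This constant does not depend on $\epsilon$, $\alpha$, $\lambda$, $\psi_\beta$ or $\Phi$.

\subsection{One projected step}

Let $Q\in\Delta$, $v\in\R^K$, $z=\Pi_\Delta[Q-v]$ and $d=z-Q$. Moving a little mass of $z$ from state $j$ to state $k$ cannot decrease $\|d+v\|^2$. Hence
\begin{equation}\label{opt}
z^j>0\quad\Longrightarrow\quad d^j+v^j\le d^k+v^k\quad\text{for all }k.
\end{equation}
The next lemma is the key estimate. Its right side is linear in the length of the step and does not involve $s$.

\begin{lemma}\label{step}
Let $\sigma\in\{1,-1\}$, $s\ge0$, $Q\in\Delta$ and $d=\Pi_\Delta[Q-\sigma s\nabla P_\beta(Q)]-Q$. Then
\[
\sigma\langle\nabla P_\beta(R),d\rangle\le-\frac\delta2\|d\|\qquad\text{for every }R\in\Delta .
\]
\end{lemma}

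\begin{proof}
Put $v=\sigma s\nabla P_\beta(Q)$ and $u=\sigma\nabla P_\beta(R)$. If $d^j>0>d^k$, then \eqref{opt} gives $v^j<v^k$. So $\sigma F_j<\sigma F_k$ by Lemma~\ref{prices}(ii), and $u^j\le u^k-\delta$ by \eqref{gap}. The positive and negative parts of $d$ both have mass $\frac12\|d\|_1$. Therefore $\langle u,d\rangle\le-\frac\delta2\|d\|_1\le-\frac\delta2\|d\|$.
\end{proof}

\section{Convergence of the projected gradient schemes}\label{conv}

We now treat the two schemes together.

\begin{theorem}\label{main}
Assume \textup{(H1)--(H3)}, and consider \eqref{scheme} for $L_P$ or $L_P^\lambda$, with $\lambda\in[0,1]$. For every $\epsilon>0$ there is $\alpha_0=\alpha_0(\epsilon)\in(0,1)$ such that the following hold for $0<\alpha<\alpha_0$.
\begin{itemize}
\item[(i)] Every $x(0)\in\D$ has a unique forward orbit. The spread keeps its sign along the orbit, the orbit converges to a fixed point $x^*\in\D$, and
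\begin{equation}\label{length}
\sum_{t\ge0}\|x(t+1)-x(t)\|\le\frac8\delta\,|g(x(0))| .
\end{equation}
\item[(ii)] If $g(x(0))\ge0$, then $g(x^*)=0$. Also, $g(x)=0$ at every fixed point $x\in\intD$.
\item[(iii)] If $g(x)=0$, then $(x,x)$ minimizes both $L_P$ and $L_P^\lambda$ on $\D^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $Q$ minimizes $\psi_\beta(\cdot,Q)$, we have $\nabla_1\psi_\beta(Q,Q)=0$ for interior $Q$, and then for all $Q$ by continuity. Therefore
\begin{equation}\label{diag}
G(x,x)=\bigl(a\nabla P_A(x_A),\,-b\nabla P_B(x_B)\bigr),
\end{equation}
where
\begin{align*}
&a=b=-\tfrac1\epsilon\Phi'(-g(x))&&\text{for }L_P,\\
&a=-\tfrac1\epsilon\Phi'\bigl(-(1-\lambda)g(x)\bigr),\qquad b=-\tfrac1\epsilon\Phi'(-\lambda g(x))&&\text{for }L_P^\lambda .
\end{align*}
By (H3), $\Phi'(u)$ has the sign of $u$. So each of $a,b$ is zero or has the sign of $g(x)$, and both vanish only if $g(x)=0$.

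The map $G$ is built from bounded Lipschitz functions, by Lemma~\ref{prices}, (H2) and (H3). As $\Phi'(0)=0$, we can choose $M\ge1$ such that $G$ is $M$-Lipschitz on $\D^2$, $\|\nabla g\|\le M$ and $\|G(x,x)\|\le M|g(x)|$. Set
\[
\alpha_0=\frac{\min\{1,\delta\}}{8M^2}.
\]

(i) As a function of $y$, the right side of \eqref{scheme} maps $\D$ into itself with Lipschitz constant $\alpha M<1/8$. So there is a unique solution $y$. We compare $h=y-x$ with the explicit step $d=\Pi_\D[x-G(x,x)]-x$. Since $\Pi_\D$ is $1$-Lipschitz, $\|h-\alpha d\|\le\alpha M\|h\|$, and hence
\begin{equation}\label{small}
\|h\|\le2\alpha\|d\|\le2\alpha\|G(x,x)\|\le2\alpha M|g(x)| .
\end{equation}
If $g(x)=0$, then $y=x$. Otherwise $|g(y)-g(x)|\le2\alpha M^2|g(x)|<|g(x)|$, so $g(y)$ and $g(x)$ have the same sign $\sigma$. By \eqref{diag}, Lemma~\ref{step} applies to the seller with $\sigma$ and to the buyer with $-\sigma$. Adding the two estimates gives $\sigma\langle\nabla g(\xi),d\rangle\le-\frac\delta2\|d\|$ for every $\xi\in\D$. With $\xi$ given by the mean value theorem, we get
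\[
|g(y)|-|g(x)|=\sigma\langle\nabla g(\xi),h\rangle
\le-\frac\delta2\,\alpha\|d\|+\alpha M^2\|h\|
\le-\frac\delta8\|h\| .
\]
Summing along the orbit gives \eqref{length}. Thus the orbit converges, and passing to the limit in \eqref{scheme} shows that $x^*$ is a fixed point.

(ii) Let $x$ be a fixed point with $g(x)\ne0$. Apply \eqref{opt} with $d=0$. By \eqref{diag} and Lemma~\ref{prices}(ii), $x_A$ is concentrated on the states minimizing $aF_k$, and $x_B$ on those maximizing $bF_k$. Since $F$ is not constant and $(a,b)\ne(0,0)$, we have $x\notin\intD$.

Suppose moreover that $g(x)>0$, so that $a>0$ or $b>0$. Lemma~\ref{prices}(i) gives $P_A(x_A)\le\underline F\le P_B(x_B)$ in the first case, and $P_A(x_A)\le\overline F\le P_B(x_B)$ in the second. Both contradict $g(x)>0$. So $g\le0$ at every fixed point. If $g(x(0))\ge0$, then $g(x^*)\ge0$ by (i), and hence $g(x^*)=0$.

(iii) If $g(x)=0$, then at $(x,x)$ each $\psi_\beta$ vanishes and each $\Phi$ is evaluated at $0$. Every term of both functionals takes its least value.
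\end{proof}

\begin{remark}
The theorem also gives Lyapunov stability of every point $\bar x$ with $g(\bar x)=0$. Indeed, \eqref{length} implies $\|x(t)-\bar x\|\le(1+8M/\delta)\|x(0)-\bar x\|$ for all $t$.
\end{remark}

\section{The position of the limiting beliefs}\label{position}

We keep the notation $a$, $b$, $M$ and $\alpha_0$ from the proof of Theorem~\ref{main}.

\subsection{Limits on the boundary}

Take $K=3$, $F=(0,1,2)$, $w_\beta=r_\beta=0$, $\lambda=1/2$, $\Phi(u)=u^2$ and $\psi_\beta(R,Q)=\|R-Q\|^2$. Define the utilities by $U_\beta(0)=0$ and $U_\beta'(u)=\log(1+e^{-u})$. These data satisfy the hypotheses of \cite{PPXY}, including the Inada conditions and the global Lipschitz continuity of the derivatives. The point $\hat x=((0,1,0),(1,0,0))$ has $g(\hat x)=1$. Let $N=\max_\D\|\nabla g\|$.

\begin{proposition}\label{boundary}
For these data and either scheme, the orbit converges to a point outside $\intD$ for all sufficiently small $\alpha$, in each of the following cases:
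\begin{itemize}
\item[(i)] $\epsilon>0$ is arbitrary and $x(0)=\hat x$;
\item[(ii)] $\epsilon\ge4N^2$, $g(x(0))>0$ and $x_A^3(0)\le\delta g(x(0))/(2\epsilon)$.
\end{itemize}
Case \textup{(ii)} includes all interior initial beliefs close enough to $\hat x$.
\end{proposition}

\begin{proof}
Let $\alpha<\min\{\alpha_0,\delta/(4\epsilon M^2)\}$, and consider a step $x\mapsto y$ with
\begin{equation}\label{cone}
g(x)>0,\qquad x_A^3\le\frac{\delta g(x)}{2\epsilon}.
\end{equation}
Put $v=G_A(y,x)$ and $z=\Pi_\Delta[x_A-v]$. In both schemes $a=b$ and $g(x)/\epsilon\le a\le2g(x)/\epsilon$. The components of $\nabla P_A$ sum to zero, so \eqref{gap} gives $\partial_3P_A\ge(2\delta+\delta)/3=\delta$. By \eqref{diag} and \eqref{small},
\[
v^3\ge\frac{\delta g(x)}\epsilon-2\alpha M^2g(x)\ge x_A^3 .
\]
If $z^3>0$, averaging \eqref{opt} over $k$ would give $z^3\le x_A^3-v^3\le0$. Hence $z^3=0$ and $y_A^3=(1-\alpha)x_A^3$.

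In case (i) the spread stays positive, so $x_A^3(t)=0$ for all $t$. In case (ii), \eqref{small} gives
\[
g(x)-g(y)\le2\alpha N\|G(x,x)\|\le\frac{4\alpha N^2}{\epsilon}\,g(x)\le\alpha g(x).
\]
Thus $y$ satisfies \eqref{cone} as well, and $x_A^3(t)=(1-\alpha)^tx_A^3(0)\to0$.
\end{proof}

\subsection{Limits in the interior}

The interior clause becomes true if the initial beliefs are interior and $\epsilon$ is chosen after them.

\begin{proposition}\label{interior}
In the setting of Theorem~\ref{main}, let $x(0)\in\intD$ satisfy $g(x(0))>0$. There is $\epsilon_0>0$, depending on $x(0)$ and the data, such that $x^*\in\intD$ whenever $0<\epsilon<\epsilon_0$ and $0<\alpha<\alpha_0(\epsilon)$.
\end{proposition}

\begin{proof}
In the scheme for $L_P^\lambda$, call the seller \emph{passive} if $\lambda=1$, and the buyer passive if $\lambda=0$. In all other cases an agent is \emph{active}. For a passive agent $G_\beta(y,x)=0$ whenever $y_\beta=x_\beta$. The contraction in \eqref{scheme} then preserves the set $\{y:y_\beta=x_\beta\}$, so this agent's belief never changes.

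Let $Z_A$ and $Z_B$ be the faces of $\Delta$ spanned by the states with payoff $\underline F$ and $\overline F$ respectively, except that $Z_\beta=\{x_\beta(0)\}$ for a passive agent. At most one agent is passive, so Lemma~\ref{prices}(i) gives $g<0$ on the compact convex set $Z=Z_A\times Z_B$. Hence there is $\theta\in(0,1)$ such that
\begin{equation}\label{theta}
g\bigl(sx(0)+(1-s)z\bigr)<0\qquad(0\le s\le\theta,\ z\in Z).
\end{equation}
Let $\mu>0$ be the least coordinate of $x(0)$, and put $\eta=\delta\theta\mu/8$. By (H3) there is $\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$, the coefficient $a$ or $b$ of each active agent is at least $3/\delta$ wherever $g\ge\eta$.

Consider a step $x\mapsto y$ of the orbit with $g(x)\ge\eta$. Since $\D$ has diameter $2$, we have $\|G(y,x)-G(x,x)\|\le2\alpha M<1/4$. If the seller is active, $v=G_A(y,x)$ therefore satisfies $v^j-v^k>2$ whenever $F_j>F_k$. In \eqref{opt} we always have $d^k-d^j\le2$, so $\Pi_\Delta[x_A-v]\in Z_A$. The same reasoning applies to an active buyer, with the order of the payoffs reversed. Thus $y\in(1-\alpha)x+\alpha Z$.

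By Theorem~\ref{main} there is a first time $T$ with $g(x(T))<\eta$. Then $x(T)=sx(0)+(1-s)z$ with $s=(1-\alpha)^T$ and $z\in Z$. As $g(x(T))>0$, \eqref{theta} forces $s>\theta$, so every coordinate of $x(T)$ exceeds $\theta\mu$. Applying \eqref{length} from time $T$ gives $\|x^*-x(T)\|<8\eta/\delta=\theta\mu$. Hence $x^*\in\intD$.
\end{proof}

\section{Conclusion}

Under (H1)--(H3) and for small steps, both bargaining schemes converge because the absolute spread falls by at least $\delta/8$ times the distance moved by the beliefs. From a nonnegative initial spread the agents reach a common price in the limit. They may end by giving probability zero to some state. This does not happen if they start from interior beliefs and the penalty parameter is small enough.

\appendix
\section{The general stability theorem}\label{app}

Theorem 4.5 of \cite{PPXY} concerns schemes of the form \eqref{scheme} on an arbitrary compact convex set $\mathcal C$, with an arbitrary Lipschitz field. It asserts that a Lyapunov stable fixed point exists for small $\alpha$, and its proof concludes that every orbit converges.

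Let $\mathcal C$ be the closed unit disc and let $G(y,x)=Jx$, where $J$ is the rotation by a right angle. The projection onto $\mathcal C$ is radial, and $x-Jx$ is parallel to $x$ only for $x=0$. So the origin is the only fixed point. Near the origin the scheme is $x\mapsto x-\alpha Jx$, which multiplies the norm by $\sqrt{1+\alpha^2}$. The origin is therefore unstable for every $\alpha\in(0,1)$.

\begin{thebibliography}{9}

\bibitem{AMA}
P.-A. Absil, R. Mahony and B. Andrews,
\emph{Convergence of the iterates of descent methods for analytic cost functions},
SIAM J. Optim. \textbf{16} (2005), 531--547.

\bibitem{APXY1}
N. Azevedo, D. Pinheiro, S. Z. Xanthopoulos and A. N. Yannacopoulos,
\emph{On a variational sequential bargaining pricing scheme},
Optimization \textbf{62} (2013), 1501--1524.

\bibitem{APXY2}
N. Azevedo, D. Pinheiro, S. Z. Xanthopoulos and A. N. Yannacopoulos,
\emph{Contingent claim pricing through a continuous time variational bargaining scheme},
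Ann. Oper. Res., doi:10.1007/s10479-015-2089-9.

\bibitem{BPPXY}
L. Boukas, D. Pinheiro, A. A. Pinto, S. Z. Xanthopoulos and A. N. Yannacopoulos,
\emph{Behavioural and dynamical scenarios for contingent claims valuation in incomplete markets},
J. Difference Equ. Appl. \textbf{17} (2011), 1065--1084.

\bibitem{KN}
S. Karlin and A. Novikoff,
\emph{Generalized convex inequalities},
Pacific J. Math. \textbf{13} (1963), 1251--1279.

\bibitem{LLLWZ}
J. Liu, W. Li, D. Lin, K. Wei and Z. Zhang,
\emph{On the convergence of projected policy gradient for any constant step sizes},
arXiv:2311.01104.

\bibitem{PPXY}
D. Pinheiro, A. A. Pinto, S. Z. Xanthopoulos and A. N. Yannacopoulos,
\emph{A projected gradient dynamical system modeling the dynamics of bargaining},
arXiv:1105.1767 (2011).

\bibitem{WC}
W. Wang and M. \'A. Carreira-Perpi\~n\'an,
\emph{Projection onto the probability simplex: an efficient algorithm with a simple proof, and an application},
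arXiv:1309.1541.

\end{thebibliography}

\end{document}
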